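# CUBIC PRE-INVEX PROGRAMMING OVER POLYTOPES IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

Programs on a rational polytope are considered whose objective and constraints are rational polynomials of degree at most three, pre-invex for a common kernel. They are shown to be solvable globally, with error $\varepsilon$ in the objective and constraints, in time polynomial in the input length and $\log(1/\varepsilon)$. The number of nonconvex constraints is unrestricted, and the kernel need be neither known nor continuous. For quadratic data, and for multi-affine data on a product of polytopes, invexity suffices if the kernel respects the polytope. For piecewise linear pre-invex functions, approximate minimisation is shown to be NP-hard.

## 1. Introduction

Let $S\subseteq\mathbb R^n$ be convex and let $K\subseteq\mathbb R^m$ be a closed convex cone with dual cone $K^*$. Write $u\leqslant_K v$ when $v-u\in K$. Following Weir and Jeyakumar [**22**], a function $F\colon S\to\mathbb R^m$ is $K$-*pre-invex* if there is a *kernel* $\eta\colon S\times S\to\mathbb R^n$ such that, for $x,y\in S$ and $0\leqslant\lambda\leqslant1$,

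$$y+\eta(x,y)\in S, \tag{1.1}$$

$$F(y+\lambda\eta(x,y))\leqslant_K\lambda F(x)+(1-\lambda)F(y). \tag{1.2}$$

The prefix $K$ is dropped when $K=\mathbb R^m_+$. For differentiable $F$, letting $\lambda\downarrow0$ gives

$$F'(y)\eta(x,y)\leqslant_K F(x)-F(y), \tag{1.3}$$

which is the $K$-*invexity* of Hanson [**11**] and Craven [**8**]. See also Ben-Israel and Mond [**5**] and, for condition (1.1), Mohan and Neogy [**15**].

Weir and Jeyakumar showed that the alternative theorem, Lagrangian duality and the sufficiency of the Kuhn-Tucker conditions all pass from convex to pre-invex programs. We ask whether polynomial-time solvability passes as well. Only the existence of a kernel is assumed. Three kinds of data will be treated.

**(a)** $F$ is a polynomial map of degree at most three, satisfying (1.1) and (1.2).

**(b)** $F$ is a polynomial map of degree at most two, satisfying (1.1) and (1.3).

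**(c)** $S=S_1\times\dots\times S_k$, the map $F$ is affine in each of the $k$ blocks of variables separately, and (1.1) and (1.3) hold. Here $k$ is arbitrary.

For rational data, with $S$ a polytope and $K=\mathbb R^m_+$, we show in each case that the system $F(x)\leqslant0$ can be solved to within $\varepsilon$, or refuted by a multiplier, in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 3.1). The corresponding scalar and vector programs are then solved by bisection. For compact convex $S$ and pointed $K$ we obtain a polynomial bound on the number of convex subproblems (Theorem 2.1). Unless P = NP, some restriction on the data is necessary (Theorem 4.1). General pre-invex polynomials of degree four or more are not covered.

Polynomial-time algorithms for convex quadratic and convex polynomial programs are due to Kozlov, Tarasov and Khachiyan [**13**] and to Slot, Steurer and Wiedmer [**20**]. Barvinok [**4**] and Bienstock [**7**] treat arbitrary quadratic systems with a fixed number of constraints. The invex algorithms of Barik, Sra and Honorio [**3**] use the kernel. Methods for gradient dominated functions [**6**, **18**] do not, but their bounds involve a power of $1/\varepsilon$ or of a condition number. For general quadratic programs even finding a Kuhn-Tucker point is CLS-complete [**10**].

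The closest results are those of Lee and Valiant [**14**] and Ye [**23**]. Lee and Valiant minimise star-convex functions in randomised polynomial time, by cutting planes that retain a fixed star centre. Ye finds approximate Kuhn-Tucker points of a linearly constrained quadratic program by potential reduction. For a single quadratic function our argument is close to his, and to the analysis of $P_*(\kappa)$ complementarity problems in [**12**]. The main new feature here is an unrestricted number of nonconvex constraints, with no common centre.

The following elementary criterion explains the relation with star-convexity.

THEOREM 1.1. *Let $f\colon S\to\mathbb R$ attain its minimum $f^*$. Then $f$ is pre-invex if and only if for each $y\in S$ there is a $z\in S$ such that*

$$f((1-\lambda)y+\lambda z)\leqslant(1-\lambda)f(y)+\lambda f^*,\qquad0\leqslant\lambda\leqslant1. \tag{1.4}$$

PROOF: For necessity take $z=y+\eta(x^*,y)$, where $x^*$ is a minimiser. For sufficiency put $\eta(x,y)=0$ if $f(x)\geqslant f(y)$, and otherwise put

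$$\eta(x,y)=\frac{f(y)-f(x)}{f(y)-f^*}\,(z-y).\qquad∎$$

A function is *star-convex* when one $z$ serves for every $y$. So a pre-invex function with a unique minimiser is star-convex. In general many points $z$ are needed. For example, let $f(a,b,c)=(1-a)b+ac$ on $[0,1]^3$. The kernel which fixes $a$ and sends $(b,c)$ to $(f(x),f(x))$ gives equality in (1.2). The minimisers form a path of three edges of the cube. For $y=(0,0,1)$ and $y=(1,1,0)$, the point $z$ must lie on the first and last of these edges respectively, and those edges are disjoint. A sum of $k$ copies of $f$ in separate variables is therefore a pre-invex quadratic which needs at least $2^k$ different points $z$.

## 2. Pre-invex functions and a constructive alternative theorem

In this section we give an algorithmic form of the alternative theorem [**22**, Theorem 2.1]. The algorithm measures infeasibility by $m$ Lagrangians which are already known to be bounded below. These bounds control the curvature of $F$, so a linearised step can be trusted. When that step makes little progress, the kernel yields a global lower bound for a new Lagrangian. Exchanging it for an old one doubles a determinant.

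The exchange is modelled on the barycentric spanners of Awerbuch and Kleinberg [**2**] and on rescaling methods in linear programming [**9**]. The step is a damped relative of Robinson's Newton method for cone inequalities [**19**]. For other algorithmic uses of degree three, see Ahmadi and Zhang [**1**].

Throughout this section $S$ is compact and convex with nonempty interior, and $\varphi$ is a self-concordant barrier for $S$ with parameter $\nu\geqslant1$. In case (c), $\varphi$ is a sum of barriers for the factors. For a polytope given by $\nu$ inequalities one may take the logarithmic barrier.

For $y\in\operatorname{int}S$ put $\|h\|_y^2=\varphi''(y)[h,h]$. We use the following standard facts [**17**, Chapter 4]:

$$y+h\in S\quad\text{if }\|h\|_y\leqslant1; \tag{2.1}$$

$$\varphi(y+h)\leqslant\varphi(y)+\varphi'(y)h+\|h\|_y^2\quad\text{if }\|h\|_y\leqslant\tfrac12; \tag{2.2}$$

$$|\varphi'(y)h|\leqslant\sqrt\nu\,\|h\|_y,\qquad\text{and}\qquad\varphi'(y)h\leqslant\nu\quad\text{if }y+h\in S; \tag{2.3}$$

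$$(\varphi'(y+h)-\varphi'(y))h\geqslant\frac{\|h\|_y^2}{1+\|h\|_y}\quad\text{if }y+h\in\operatorname{int}S. \tag{2.4}$$

They imply

$$\varphi'(y)h+\tfrac12\|h\|_y\leqslant2\nu\quad\text{if }y+h\in S. \tag{2.5}$$

Indeed, let $a=\|h\|_y$. For $a\leqslant2$ use (2.3). For $a>2$ put $y'=y+h/a$. Then (2.4) gives $\varphi'(y)h+a/2\leqslant\varphi'(y')h$, while (2.3) gives $(1-1/a)\varphi'(y')h\leqslant\nu$.

We assume that $K\subseteq\mathbb R^m_+$, which a linear change of coordinates achieves for any pointed $K$. We scale $F$ so that $\|F\|_1\leqslant\frac12$ on $S$. Fix $y_0\in\operatorname{int}S$ and put $\Phi=\varphi(y_0)-\min\varphi$.

THEOREM 2.1. *Let $F$ satisfy (a), (b) or (c), and let $0<\varepsilon<1$. The algorithm below, which makes no use of $\eta$, finds one of the following:*

(i) *$x\in S$ and $v\in\mathbb R^m$ with $F(x)\leqslant_Kv$ and $\|v\|_\infty\leqslant\varepsilon$;*

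(ii) *$p\in K^*$ with $\|p\|_1=1$ and $p\cdot F(x)\geqslant-\varepsilon$ for all $x\in S$.*

*The number of iterations is*

$$O\!\left(m^5n^4\nu^2\log^2(2/\varepsilon)\,\big(\log(2/\varepsilon)+\Phi\big)\right).$$

*Each consists of linear algebra and the exact solution of a bounded number of convex quadratic programs, whose constraints are linear or are conic with respect to $K$ or $K^*$.*

We begin with some notation. Put

$$T=26n^2,\qquad\beta=\frac1{32m\nu},\qquad\gamma=\frac\beta{8T},\qquad\delta=\frac{\gamma^2}{244m}.$$

A *frame* is an invertible $m\times m$ matrix $P$ whose rows $p_1,\dots,p_m$ lie in $K^*$ and satisfy $p_j\cdot F\geqslant-1$ on $S$. The identity matrix is a frame. Given a frame, write $\|\sum c_jp_j\|_P=\sum|c_j|$ and $B=\{p\in K^*:\|p\|_P\leqslant1\}$. Define

$$\omega(u)=\min\{\|Pv\|_\infty:u\leqslant_Kv\}=\max_{p\in B}p\cdot u.$$

The equality is the usual dual formula for the distance from $u$ to $-K$. The function $\omega$ is nonnegative and sublinear, vanishes on $-K$, and satisfies $\omega(u)\leqslant\|Pu\|_\infty$. Put

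$$r(x)=\omega(F(x)),\qquad\Psi(x)=\log(1+r(x))+\beta\varphi(x),$$

$$G_j=p_j\cdot F+1,\qquad L=\frac1m\sum_jG_j.$$

On $S$ we have $0\leqslant G_j\leqslant1+r$ and $G_j\leqslant mL$.

Now fix $y\in\operatorname{int}S$ with $r(y)>0$, and write $r=r(y)$ and $w=1+r$. Let $Q(h)=\frac12L''(y)[h,h]$ in cases (a) and (b), and let $Q=0$ in case (c). Define

$$|h|^2=T\|h\|_y^2+Q(h)/w.$$

LEMMA 2.2. *The expression $|h|$ is a Euclidean norm, and $|h|\geqslant5n\|h\|_y$. For $|h|\leqslant1$,*

$$\|PF'(y)h\|_\infty\leqslant6mw|h|,\qquad\|P(F(y+h)-F(y)-F'(y)h)\|_\infty\leqslant12mw|h|^2. \tag{2.6}$$

*In case (b), also $|L'(y)h|\leqslant2w|h|$.*

PROOF: In cases (a) and (b) the degree of $L$ is at most three, so

$$L(y+h)+L(y-h)=2L(y)+2Q(h). \tag{2.7}$$

If $\|h\|_y\leqslant1$, both terms on the left are nonnegative, by (2.1). Since $L(y)\leqslant w$, homogeneity gives $Q(h)\geqslant-w\|h\|_y^2$ for all $h$. Hence $|h|^2\geqslant25n^2\|h\|_y^2$.

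If $|h|\leqslant1$ then $Q(h)\leqslant w$, and (2.7) gives $0\leqslant L(y\pm h)\leqslant4w$. In case (b) the last assertion follows, since $2L'(y)h=L(y+h)-L(y-h)$.

For $|h|=1$, the polynomial $t\mapsto G_j(y+th)-2mw$ is bounded in modulus by $2mw$ on $[-1,1]$. If a cubic is bounded there by $C$, then its coefficients of $t$, $t^2$ and $t^3$ are bounded by $3C$, $2C$ and $4C$, as is seen from its values at $0,\pm\frac12,\pm1$. This proves (2.6).

In case (c) the first assertion is immediate. Write the blocks of $h$ as $a_iu_i$, where $a_i\geqslant0$ and $u_i$ has local norm one. For independent uniform signs $\xi_i$, the point $Y=(y_i+\xi_iu_i)_i$ lies in $S$, and $\mathbb EG_j(Y)=G_j(y)\leqslant w$. The coefficient of $\prod_{i\in I}a_i$ in $G_j(y+h)$ is $\mathbb E[G_j(Y)\prod_{i\in I}\xi_i]$. Since $G_j(Y)\geqslant0$, it has modulus at most $w$.

Now $a=\sum a_i\leqslant\sqrt n\|h\|_y\leqslant|h|\leqslant1$. So the linear part of $G_j(y+h)$ is bounded by $wa$, and the higher terms by $w(e^a-1-a)\leqslant wa^2$. ∎

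Choose $v$ with $F(y)\leqslant_Kv$ and $\|Pv\|_\infty=r$. Put $e=v/r$ and $d=v-F(y)\in K$. Consider the convex program, in the variables $h\in\mathbb R^n$ and $s\in\mathbb R$,

$$\text{(L)}\qquad\text{minimise }\ \Theta(h,s)=\frac{s+5\,\omega(F'(y)h-d-se)}{w}+\beta\varphi'(y)h+61m|h|^2.$$

LEMMA 2.3. *The minimum in (L) is attained. If it is less than $-\delta$, then a minimiser determines a point $y^+\in\operatorname{int}S$ such that either*

$$\Psi(y^+)\leqslant\Psi(y)-\delta, \tag{2.8}$$

*or*

$$\Psi(y^+)\leqslant\Psi(y)\quad\text{and}\quad r(y^+)\leqslant r(y)/2. \tag{2.9}$$

PROOF: Take $p^0\in B$ with $p^0\cdot F(y)=r$. Since $r\geqslant p^0\cdot v=r+p^0\cdot d\geqslant r$, we have $p^0\cdot d=0$ and $p^0\cdot e=1$. Thus

$$\omega(F'(y)h-d-se)\geqslant\max\{0,\ p^0\cdot F'(y)h-s\}. \tag{2.10}$$

With (2.3) and (2.6) this gives $\Theta(h,s)\geqslant61m|h|^2-7m|h|$. So $|h|\leqslant\frac18$ on the set where $\Theta\leqslant0$, and (2.10) then bounds $s$ on that set. As $\Theta(0,0)=0$, a minimiser $(h,s)$ exists and lies in that set.

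Put $\sigma=\omega(F'(y)h-d-se)+12mw|h|^2$, so that

$$\Theta(h,s)=(s+5\sigma)/w+\beta\varphi'(y)h+m|h|^2.$$

For $0<t\leqslant1$ we have

$$F(y)+tF'(y)h=(r+ts)e-(1-t)d+t(F'(y)h-d-se).$$

By (2.6) and the properties of $\omega$,

$$r(y+th)\leqslant|r+ts|+t\sigma. \tag{2.11}$$

Concavity of the logarithm and (2.2) now give

$$\Psi(y+th)-\Psi(y)\leqslant\frac{|r+ts|-r+t\sigma}{w}+t\big(\beta\varphi'(y)h+m|h|^2\big). \tag{2.12}$$

If $s\geqslant-2\sigma$, take $t=1$; then $|r+s|-r\leqslant|s|\leqslant s+4\sigma$. If $s<-2\sigma$, take $t=\min\{1,r/|s|\}$; then $|r+ts|-r=ts$. In both cases the right side of (2.12) is at most $t\Theta(h,s)<-t\delta$.

Put $y^+=y+th$. If $t=1$ then (2.8) holds. If $t<1$ then (2.11) gives $r(y^+)\leqslant r\sigma/|s|\leqslant r/2$, and (2.9) holds. ∎

The next lemma is the only place where the kernel enters.

LEMMA 2.4. *If the minimum in (L) is at least $-\delta$, then one can compute $\hat p\in K^*$ with $\|\hat p\|_P\geqslant2m$ and $\hat p\cdot F\geqslant-\frac12$ on $S$.*

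PROOF: For $p\in5B$ define the linear form

$$\ell_p(h)=p\cdot F'(y)h/w+\beta\varphi'(y)h,$$

and let $|\ell_p|_*$ be its norm dual to $|\cdot|$. Write $5\omega$ as a maximum over the compact convex set $5B$ and apply the minimax theorem. Minimisation over $s$ forces $p\cdot e=1$, and minimisation over $h$ then gives

$$-\min\Theta=\min\left\{\frac{p\cdot d}w+\frac{|\ell_p|_*^2}{244m}:\ p\in5B,\ p\cdot e=1\right\}. \tag{2.13}$$

Let $p$ attain this minimum. Both terms are nonnegative, so each is at most $\delta$. Since $p\cdot v=r$ and $\|Pe\|_\infty=1$,

$$\|p\|_P\geqslant1,\qquad p\cdot F(y)\geqslant r-\delta w,\qquad|\ell_p|_*\leqslant\gamma. \tag{2.14}$$

We shall find $\theta\in[0,6\gamma]$ such that

$$p\cdot F(x)+\theta L(x)\geqslant r-3\beta\nu w\qquad\text{for all }x\in S. \tag{2.15}$$

*Cases (a) and (c).* Fix $x\in S$, and write $\eta=\eta(x,y)$ and $R=w+L(x)$. In case (a), the cubic $c(\lambda)=L(y+\lambda\eta)$ takes values in $[0,R]$ for $0\leqslant\lambda\leqslant1$, by (1.1) and (1.2). Its coefficient of $\lambda^2$ is

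$$Q(\eta)=\tfrac92\big(2c(0)-5c(\tfrac13)+4c(\tfrac23)-c(1)\big)\leqslant27R.$$

In case (c), $Q(\eta)=0$. Since $R\geqslant w$, in both cases $|\eta|\leqslant T\|\eta\|_y+6R/w$. Therefore

$$\begin{aligned}p\cdot F(x)-p\cdot F(y)&\geqslant p\cdot F'(y)\eta&&\text{(by (1.3))}\\&\geqslant-w\big(\beta\varphi'(y)\eta+\gamma|\eta|\big)&&\text{(by (2.14))}\\&\geqslant-w\beta\big(\varphi'(y)\eta+\tfrac12\|\eta\|_y\big)-6\gamma R&&\text{(since }\gamma T\leqslant\beta/2)\\&\geqslant-2\beta\nu w-6\gamma w-6\gamma L(x)&&\text{(by (1.1) and (2.5)).}\end{aligned}$$

As $\delta+6\gamma\leqslant\beta$, this and (2.14) give (2.15) with $\theta=6\gamma$.

*Case (b).* Here we have no bound on $Q(\eta)$, and we apply invexity at a nearby point instead. Let $a_1,\dots,a_n$ be the eigenvalues, relative to $|\cdot|^2$, of the quadratic form

$$A(h)=p\cdot F''(y)[h,h]/(2w).$$

Among the $n+1$ numbers $\gamma(1+j/n)$, $0\leqslant j\leqslant n$, choose $\theta$ with $|a_i+\theta|\geqslant\gamma/(2n)$ for all $i$. This is possible because each $a_i$ excludes at most one of them. Put

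$$q(h)=\ell_p(h)+\theta L'(y)h/w+A(h)+\theta|h|^2.$$

By Lemma 2.2 and (2.14), the linear part of $q$ has dual norm at most $5\gamma$. So $q$ has a stationary point $h_0$ with $|h_0|\leqslant5n$. The value $q(h_0)$ is half that of the linear part at $h_0$, whence $q(h_0)\geqslant-13\gamma n$. Also $\|h_0\|_y\leqslant1$, so $z=y+h_0\in S$.

The function $\Lambda=p\cdot F+\theta L$ is invex with kernel $\eta$. Since it is quadratic,

$$\Lambda(y+h)=\Lambda(y)+w\big(q(h)-\beta\varphi'(y)h-\theta T\|h\|_y^2\big)$$

for all $h$. Given $x\in S$, put $\zeta=h_0+\eta(x,z)$, so that $y+\zeta\in S$. Using $q'(h_0)=0$, then $2\theta T\leqslant\beta/2$ and (2.5), we obtain

$$\begin{aligned}\Lambda(x)&\geqslant\Lambda(z)+\Lambda'(z)(\zeta-h_0)\\&=\Lambda(y)+w\big(q(h_0)-\beta\varphi'(y)\zeta-2\theta T\langle h_0,\zeta\rangle_y+\theta T\|h_0\|_y^2\big)\\&\geqslant\Lambda(y)-w(13\gamma n+2\beta\nu).\end{aligned}$$

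Since $\Lambda(y)\geqslant r-\delta w$ and $\delta+13\gamma n\leqslant\beta$, this proves (2.15).

To finish, put

$$\hat p=4m\Big(p+\frac\theta m\sum_jp_j\Big)\in K^*.$$

Then $\|\hat p\|_P\geqslant4m(1-\theta)\geqslant2m$. The right side of (2.15) is at least $-3\beta\nu$, because $3\beta\nu\leqslant1$. Hence, on $S$,

$$\hat p\cdot F=4m(p\cdot F+\theta L-\theta)\geqslant-4m(3\beta\nu+6\gamma)\geqslant-16m\beta\nu=-\tfrac12.\qquad∎$$

ALGORITHM. Start with $P=I$.

1. If some row has $\|p_j\|_1\geqslant1/\varepsilon$, return $p_j/\|p_j\|_1$. Otherwise put $y=y_0$.
2. Compute $r(y)$ and $v$. If $r(y)\leqslant\varepsilon^m/m$, return $y$ and $v$.
3. Solve (L). If its value is less than $-\delta$, replace $y$ by $y^+$ and go to Step 2.
4. Otherwise compute $\hat p=\sum c_jp_j$ as in Lemma 2.4. Choose $j$ with $|c_j|\geqslant2$, replace $p_j$ by $\hat p$, and go to Step 1.

PROOF OF THEOREM 2.1: By Lemma 2.4, Step 4 produces a frame and at least doubles $|\det P|$. A vector returned in Step 1 therefore satisfies (ii).

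Whenever Step 1 is passed, Hadamard's inequality gives $1\leqslant|\det P|\leqslant\varepsilon^{-m}$, and the entries of $P^{-1}$ have modulus at most $\varepsilon^{1-m}$. Hence a pair returned in Step 2 satisfies (i), and Step 1 is passed at most $1+m\log_2(1/\varepsilon)$ times.

While the frame is fixed, $r\leqslant1/\varepsilon$ on $S$. Also $\Psi$ does not increase, and $\Psi\geqslant\beta\min\varphi$. Thus (2.8) occurs at most $(\log(1+1/\varepsilon)+\Phi)/\delta$ times. By the test in Step 2, (2.9) occurs at most $1+\log_2(m\varepsilon^{-m-1})$ times in succession. Since $1/\delta=O(m^3n^4\nu^2)$, multiplying the three bounds gives the result. ∎

## 3. Pre-invex functions and polynomial-time programming

In this section $K=\mathbb R^m_+$ and $S$ is a nonempty polytope given by rational inequalities. In case (c) each factor is so given. Polynomials are given by their lists of monomials, with rational coefficients, and $\varepsilon\in(0,1)$ is rational. *Polynomial time* means deterministic Turing time polynomial in the binary length of all the data, including $\varepsilon$. Neither $n$ nor $m$ is fixed. We write $\mathbf 1=(1,\dots,1)$.

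THEOREM 3.1. *If $F$ satisfies (a), (b) or (c), then one of the following can be found in polynomial time:*

(i) *a rational $x\in S$ with $F(x)\leqslant\varepsilon\mathbf 1$;*

(ii) *a rational $p\geqslant0$ with $\|p\|_1=1$ and $p\cdot F>0$ on $S$.*

PROOF: It is enough to apply Theorem 2.1 to $F-\frac23\varepsilon\mathbf 1$ with tolerance $\varepsilon/3$, after multiplying both by a factor which ensures the normalisation of Section 2. Shifting and scaling preserve (a), (b) and (c). We return to the notation of Section 2 and bound the cost of the algorithm.

Passing to affine hulls, we may assume that $S$ has interior. Use the logarithmic barrier. Linear programming gives an interior point $y_0$ of polynomial length, so $\Phi$ is polynomially bounded.

The algorithm evaluates only derivatives of $\varphi$, and these are rational. The program defining $v$, the program (L) and the program (2.13) are rational linear or convex quadratic programs. They can be solved exactly in polynomial time [**13**]. The choice of $\theta$ in case (b) is a rational semidefiniteness test: if $W$ is the matrix of $|\cdot|^2$, the condition is

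$$(A+\theta W)W^{-1}(A+\theta W)\succeq(\gamma/2n)^2\,W.$$

It remains to keep $P$ and $y$ of polynomial length.

In Step 4, round each coordinate of $\hat p$ to an adjacent integer. The coefficient $c_j$ is a linear function of $\hat p$, so the directions of rounding can be chosen so that $|c_j|$ does not decrease. The rounded vector is nonnegative, and $\hat p\cdot F$ changes by at most $\|F\|_1\leqslant\frac12$. We therefore still obtain a frame. Every frame passing Step 1 is now an integer matrix with entries below $1/\varepsilon$.

In Step 3, round $y^+$ to a fixed number of binary places. Let $H$ be a polynomially bounded integer exceeding $1+\log_{4/3}(m\varepsilon^{-m-1})$. We require the rounding to change $r$ by at most $\varepsilon^m/(4m)$ and $\Psi$ by at most $\delta/(2H+2)$.

A step of type (2.9) then multiplies $r$ by at most $\frac34$, so at most $H$ such steps occur in succession. Such a run, followed by a step of type (2.8), lowers $\Psi$ by at least $\delta/2$. Thus the iteration bound persists, and every iterate, before or after rounding, satisfies $\Psi\leqslant\Psi(y_0)+1$.

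On that sublevel set $\varphi$ is polynomially bounded above. All slacks of $S$ are at most exponentially large, so on that set they are also at least inverse exponential. Moreover, $r$ has an exponentially bounded Lipschitz constant on $S$. Polynomially many binary places therefore meet both requirements and keep the point interior. ∎

Now consider the programs

(P) minimise $f(x)$ subject to $g(x)\leqslant0$, $x\in S$,

(D) maximise $\min_{x\in S}\{f(x)+u\cdot g(x)\}$ subject to $u\geqslant0$.

Let $f^*$ be the value of (P), with $f^*=+\infty$ if (P) is infeasible. A rational $\rho\in(0,1]$ is a *Slater margin* if $g(\bar x)\leqslant-\rho\mathbf 1$ for some $\bar x\in S$. The point $\bar x$ need not be known.

THEOREM 3.2. *Let $F=(f,g)$ satisfy (a), (b) or (c). In polynomial time one can either determine that (P) is infeasible, or find $x\in S$ with $g(x)\leqslant\varepsilon\mathbf 1$ and $f(x)\leqslant f^*+\varepsilon$.*

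*If a Slater margin is included in the data, then one can find in polynomial time a feasible $x$ and a vector $u\geqslant0$ such that*

$$f(x)\leqslant\min_{z\in S}\{f(z)+u\cdot g(z)\}+\varepsilon.$$

*In that case $x$ and $u$ are $\varepsilon$-optimal for (P) and (D).*

PROOF: Compute a bound $M$ for $|f|$ on $S$. For the first assertion put $\tau=\varepsilon/2$, and apply Theorem 3.1 with tolerance $\tau$ to $(f-t,g)$, for values $t\in[-M-1,M]$. At $t=-M-1$ the outcome must be (ii). If the outcome at $t=M$ is (ii), then (P) is infeasible.

Otherwise bisection gives $t_1<t_2\leqslant t_1+\tau$, with outcome (ii) at $t_1$ and outcome (i), say $x$, at $t_2$. Then $f^*>t_1$, $f(x)\leqslant t_1+2\tau$ and $g(x)\leqslant\tau\mathbf 1$.

For the second assertion put $\tau=\varepsilon\rho/(4M+6)$ and use $(f-t,g+\tau\mathbf 1)$. The point $\bar x$ excludes outcome (ii) at $t=M$. Bisection now gives a feasible $x$ with $f(x)\leqslant t_1+2\tau$, and a vector $(p_0,p')\geqslant0$ of sum one with

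$$p_0(f-t_1)+p'\cdot g>-\tau\quad\text{on }S.$$

Evaluation at $\bar x$ gives $p_0(2M+1)-(1-p_0)\rho>-\rho/2$, so $p_0>\rho/(4M+4)$. Put $u=p'/p_0$. Then, on $S$,

$$f+u\cdot g>t_1-\tau/p_0\geqslant f(x)-2\tau-\tau/p_0\geqslant f(x)-\varepsilon.$$

The last assertion follows from weak duality. ∎

For a quadratic objective with no constraints besides $S$, the error can be removed. This extends the theorem of [**13**] on polytopes. The rounding argument is standard; compare Vavasis [**21**].

THEOREM 3.3. *If a quadratic function $f$ satisfies (b), in particular if it is pre-invex, then an exact minimiser of $f$ on $S$ can be found in polynomial time.*

PROOF: Call a point of $S$ *special* if it is the unique minimiser of $f$ on the affine hull of some face. Vertices are special. Special points are determined by linear systems formed from the data, so they have polynomially bounded length. Hence one can compute $\varepsilon>0$, of polynomial length, such that distinct values of $f$ at special points differ by more than $\varepsilon$.

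Given $x\in S$, let $E$ be the affine hull of the smallest face containing $x$. If $f$ is strictly convex on $E$, move towards its minimiser on $E$, stopping there or at the boundary of the face. Otherwise move to the boundary of the face along a direction in $E$ of nonpositive curvature, with the sign chosen to make the slope nonpositive. No move increases $f$, and at most $n$ moves reach a special point.

The target, or the direction up to sign, is computed from $E$ alone. So for rational $x$ each move adds only polynomially many bits.

It follows that the minimum is attained at a special point, and that this procedure carries the point supplied by Theorem 3.2 to a minimiser. ∎

Finally, let $f=(f_1,\dots,f_l)$ and consider, as in [**22**, Section 3], the vector-valued program

(P1) minimise $f(x)$ weakly with respect to $\mathbb R^l_+$, subject to $g(x)\leqslant0$, $x\in S$.

THEOREM 3.4. *Let $(f,g)$ satisfy (a), (b) or (c), and let a Slater margin and a target $a\in\mathbb Q^l$ be given. In polynomial time one can find a feasible $x$ such that no feasible $z$ has $f_i(z)<f_i(x)-\varepsilon$ for every $i$. If $f(z)\leqslant a$ for some feasible $z$, then also $f(x)\leqslant a+\varepsilon\mathbf 1$.*

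PROOF: Repeat the second part of the proof of Theorem 3.2 with $(f-a-t\mathbf 1,\ g+\tau\mathbf 1)$. Now $M$ bounds every $|f_i-a_i|$, and $p_0$ is the sum of the first $l$ multipliers. We obtain a feasible $x$ and weights $\mu\geqslant0$ of sum one such that

$$\mu\cdot(f(z)-a)\geqslant\max_i\,(f_i(x)-a_i)-\varepsilon$$

for every feasible $z$. Both assertions follow. ∎

## 4. Pre-invex functions and NP-hardness

We now show that pre-invexity alone does not make minimisation tractable, even for Lipschitz functions. This contrasts with the result of [**14**] for star-convex functions.

THEOREM 4.1. *Let $f$ be a piecewise linear function on a rational polytope, given by a formula in linear combinations, maxima and minima. It is NP-hard to distinguish $\min f=0$ from $\min f=-\frac13$, even when $f$ is guaranteed to be pre-invex.*

PROOF: Take a 3-CNF formula in $k$ variables. For $u\in\mathbb R^k$, give the $i$th variable the value $u_i$ and its negation the value $-u_i$. Let $\psi(u)$ be the minimum, over the clauses, of the largest value of a literal in the clause.

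The function $\psi$ is positively homogeneous and is 1-Lipschitz for $\|\cdot\|_\infty$. It equals $1$ at each satisfying assignment $z\in\{\pm1\}^k$. If $\psi(u)>0$, then $z=\operatorname{sign}u$ is satisfying, where $\operatorname{sign}0=1$, and

$$\psi((1-\lambda)u+\lambda z)\geqslant(1-\lambda)\psi(u)+\lambda,\qquad0\leqslant\lambda\leqslant1. \tag{4.1}$$

For $x=(x_1,\dots,x_{10})\in(\mathbb R^k)^{10}$ put

$$N(x)=\sum_i\|x_i\|_\infty,\qquad V(x)=\max\{0,\psi(x_1),\dots,\psi(x_{10})\},$$

$$f_0=N-20V,\qquad f=\max\{f_0,-\tfrac13\}.$$

Let $S=\{N\leqslant1\}$, which is a polytope defined by $(2k)^{10}$ inequalities. If the formula is unsatisfiable, then $f=N$ is convex and has minimum $0$.

Suppose that it is satisfiable. We show that each $y\in S$ is the start of a segment in $S$, parametrised by $\lambda\in[0,1]$, on which

$$f_0\leqslant(1-\lambda)f_0(y)-\lambda/3. \tag{4.2}$$

The same inequality then holds for $f$. So $\min f=-\frac13$, and $f$ is pre-invex by Theorem 1.1. Write $z^{(i)}$ for the point with $z$ in block $i$ and zeros elsewhere.

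If $V(y)=\psi(y_i)>0$, take $z=\operatorname{sign}y_i$. By (4.1), $f_0\leqslant(1-\lambda)f_0(y)-19\lambda$ on the segment from $y$ to $z^{(i)}$. If $y=0$, the same holds for any satisfying $z$.

There remains the case $V(y)=0$ and $a=N(y)>0$. Choose $i$ with $\|y_i\|_\infty\leqslant a/10$, choose a satisfying $z$, and put

$$x(s)=(1-s/a)\,y+(s/5)\,z^{(i)}.$$

For $0\leqslant s\leqslant a$ we have $f_0(x(s))\leqslant N(x(s))\leqslant a-4s/5$. For $s\geqslant a$ we have

$$N(x(s))\leqslant\frac{6s}5-a,\qquad V(x(s))\geqslant\frac s5-\frac{s-a}{10}\geqslant\frac s{10},$$

so again $f_0(x(s))\leqslant a-4s/5$. Put $s_1=\frac54(a+\frac13)$. Then $a-4s_1/5=-\frac13$ and $N(x(s_1))\leqslant(a+1)/2\leqslant1$. Hence the segment from $y$ to $x(s_1)$ lies in $S$ and satisfies (4.2). ∎

**Remark.** The algorithms of Sections 2 and 3 rely on their hypothesis without testing it, and testing it is hard. The form $x^{\mathsf T}Ax$ is pre-invex on $[0,1]^n$ exactly when $A$ is copositive. One direction is (1.4) with $z=0$, and the other is (1.3) at $y=0$. Deciding copositivity is co-NP-complete [**16**]. For the same reason, unless P = NP, no polynomial-time lower bound that is valid for all quadratic programs can be exact on all the pre-invex ones. So Theorem 3.3 cannot be obtained from the exactness of such a relaxation.

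**Remark.** The restriction to degree three in (a) enters through (2.7), which bounds a nonnegative cubic locally by a quadratic. We do not know whether Theorem 3.1 holds for pre-invex polynomials of every fixed degree.
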